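# The price of incentive compatibility in distributionally robust insurance under the Wasserstein distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much a decision maker (DM) can lose when distributionally robust insurance is restricted to incentive-compatible indemnities. The loss is bounded, and the DM minimizes a worst-case distortion risk measure, with a continuous concave distortion, over a $p$-Wasserstein ball. The insurer prices under the benchmark at the center of the ball, with safety loading $\theta>0$. For $p>1$ we find the exact supremum, over all benchmarks, distortions and radii, of the ratio of the restricted to the unrestricted optimal risk. It equals $(1+\sqrt{1+\theta})/2$ when $p=2$ and $\theta\ge16/9$. It is of order $\theta^{1-1/p}$ as $\theta\to\infty$, and equals $1+\theta-(c_p+o(1))\theta^{(3p-1)/(2p)}$ as $\theta\to0$, with $c_p$ explicit. For a given benchmark and $p>1$, the restriction is costless for all distortions, loadings and radii if and only if the benchmark has an increasing failure rate. For 1-Wasserstein balls and $L^p$ balls it is costless for every benchmark.

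**Keywords:** Optimal insurance, incentive compatibility, Wasserstein distance, distortion risk measure, increasing failure rate.

**JEL code:** D81, G22.

## 1 Introduction

A model of optimal insurance has to specify which indemnity functions are available. The usual choice, which goes back to Huberman et al. (1983), requires both the indemnity and the retention to increase with the loss. This is called incentive compatibility, or the no-sabotage condition. It costs nothing when a risk-averse decision maker (DM) and the insurer agree on the loss distribution and the premium is a loaded expectation (Arrow, 1963; Landsberger and Meilijson, 1994). Under other preferences the unrestricted optimum can violate it. Gollier (2014) shows this for smooth ambiguity aversion, and Bernard et al. (2015) for rank-dependent utility.

Work on distance-based robust insurance mostly imposes the condition from the outset. Birghila and Pflug (2019) use a Wasserstein-type distance of order one, and Boonen and Jiang (2024) use $L^1$ and $L^2$ balls. Our starting point is Boonen and Jiang (2025), who treat convex distortion risk measures and $p$-Wasserstein balls and compare the outcome with that for $L^p$ balls. Jiang et al. (2026) pass to Bregman–Wasserstein balls and keep the same class of indemnities. The work closest to our question is Birghila et al. (2023). For maxmin expected utility, they characterize optimal indemnities both with and without the condition, in terms of a worst-case prior, and they illustrate the difference in examples. We know of no earlier sharp bound on the difference between the two optimal values under Wasserstein ambiguity.

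We ask how far the optimal value in Boonen and Jiang (2025) can be improved by dropping the condition. As in their Section 4, the ball is centered at the insurer's pricing distribution, so any improvement is due to ambiguity alone.

The paper makes three contributions. First, for every real $p>1$ and loading $\theta>0$, we identify the largest possible improvement factor $\Gamma(p,\theta)$. The lower bound comes from explicit benchmarks and contracts. The matching upper bound holds for every bounded loss and every continuous concave distortion. Second, we evaluate $\Gamma(p,\theta)$ for large loadings and find its asymptotics, with exact constants, for both large and small loadings. Third, we characterize the benchmarks for which no improvement is ever possible. For $p>1$ these are exactly the benchmarks with an increasing failure rate. For 1-Wasserstein and $L^p$ balls, all benchmarks have this property.

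Section 2 describes the model and Section 3 states the main results. Section 4 constructs the extremal examples, and Section 5 concludes. The proofs are in the appendices.

## 2 Distortion risk measures and problem formulation

We write $x\wedge y$ and $x\vee y$ for the minimum and maximum, and $x_+=x\vee0$. The words "increasing" and "decreasing" are used in the weak sense.

### 2.1 Distortion risk measures

Let $\mathcal P$ be the set of Borel probability measures on $[0,M]$, and let the loss $X$ be the identity map on $[0,M]$. For $P\in\mathcal P$ put
$$S_P(x)=P(X>x),\quad x\in\mathbb R,\qquad q_P(t)=\inf\{x\ge0:S_P(x)\le t\},\quad t\in[0,1].$$
Thus $q_P$ is decreasing, and for $x\ge0$ we have $q_P(t)>x$ if and only if $t<S_P(x)$.

In this paper a *distortion* is a continuous, increasing and concave function $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$. For bounded $Z\ge0$, set
$$\rho_g^P(Z)=\int_0^\infty g(P(Z>z))\,dz.$$
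The distortions $g(t)=(\kappa t)\wedge1$ with $\kappa\ge1$ give Tail Value-at-Risk (TVaR). The case $\kappa=1$ is the expectation.

### 2.2 Problem formulation

Fix a benchmark $\mathbb Q\in\mathcal P$ with $\mathbb E^{\mathbb Q}[X]>0$, a loading $\theta>0$, a real $p\ge1$ and $\epsilon>0$. Abbreviate
$$a=1+\theta,\qquad S=S_{\mathbb Q},\qquad q=q_{\mathbb Q}.$$
The ambiguity set is
$$\mathcal P_\epsilon=\{P\in\mathcal P:W_p^p(P,\mathbb Q)\le\epsilon\},\qquad W_p^p(P,\mathbb Q)=\inf_{Y\sim P,\,Y'\sim\mathbb Q}\mathbb E|Y-Y'|^p=\int_0^1|q_P-q|^p\,dt.$$
The map $P\mapsto W_p^p(P,\mathbb Q)$ is convex and weakly continuous on $\mathcal P$ (Villani, 2009). The DM evaluates an indemnity $I$ by
$$J(I)=\sup_{P\in\mathcal P_\epsilon}\rho_g^P(X-I(X))+a\,\mathbb E^{\mathbb Q}[I(X)].$$

Let $\mathcal I_{\rm all}$ be the set of Borel functions with $0\le I(x)\le x$. Let $\mathcal I_{\rm ic}$ consist of those $I\in\mathcal I_{\rm all}$ for which $I(x)$ and $x-I(x)$ are both increasing. Define
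$$V_{\rm ic}=\inf_{I\in\mathcal I_{\rm ic}}J(I),\qquad V_{\rm all}=\inf_{I\in\mathcal I_{\rm all}}J(I).$$
Boonen and Jiang (2025, Section 3.1 and Eq. (3.2)) show that
$$V_{\rm ic}=\sup_{P\in\mathcal P_\epsilon}\int_0^M g(S_P(x))\wedge aS(x)\,dx.\tag{2.1}$$
They apply Theorem A.1 and then minimize over $I'(x)\in[0,1]$ pointwise. This argument uses only the convexity of the ambiguity set, so (2.1) holds for real $p\ge1$ and for $L^p$ balls.

**Problem 1.** *Given $p$ and $\theta$, find the supremum of $V_{\rm ic}/V_{\rm all}$ over $M$, $\mathbb Q$, $g$ and $\epsilon$. Determine the benchmarks for which the ratio always equals one.*

Without a common benchmark the ratio is unbounded for a trivial reason. Take $M=1$ and $g(t)=t$, center the ball at the point mass at $1$, and price under the point mass at $1/2$. Every incentive-compatible contract then has risk at least $1/2$, whereas $I(x)=x\mathbb 1_{\{x\ne1/2\}}$ has risk at most $2^{p-1}\epsilon$.

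## 3 The unrestricted optimum and the price of incentive compatibility

### 3.1 The structure of the unrestricted problem

For a finite measure $\nu\ge0$ on $[0,M]$, let $m(\nu)=\int x\,d\nu$. Call a pair $(P,\nu)$ with $P\in\mathcal P$ *admissible* if
$$\nu(E)\le g(P(E))\wedge a\mathbb Q(E)\quad\text{for every Borel set }E.\tag{3.1}$$

**Proposition 3.1.** *We have $V_{\rm all}=\max\{m(\nu):(P,\nu)\text{ is admissible and }P\in\mathcal P_\epsilon\}$.*

The proof is a minimax argument of the kind used by Birghila et al. (2023). Formula (2.1) involves the bound (3.1) only on half-lines, whereas Proposition 3.1 caps the density of $\nu$. Transport under a density cap is familiar from models of crowd motion (Maury et al., 2010), and it supplies the intuition for our examples. A wide gap in the support of $\mathbb Q$ is expensive to cross. Mass that stays below the gap then obstructs the mass behind it.

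The pair $(\mathbb Q,\mathbb Q)$ is admissible, and full insurance is incentive compatible. Hence
$$\mathbb E^{\mathbb Q}[X]\le V_{\rm all}\le V_{\rm ic}\le(1+\theta)\,\mathbb E^{\mathbb Q}[X].\tag{3.2}$$
Any gap between the two values is caused by the monotonicity of the indemnity.

**Proposition 3.2.** *Every increasing $I\in\mathcal I_{\rm all}$ satisfies $J(I)\ge V_{\rm ic}$.*

### 3.2 The worst-case ratio

Let $p>1$. For an integer $N\ge0$, let $\mathcal U_N=[1,\infty)\times[0,1]^N$. For $b>1$ and $u=(u_0,\dots,u_N)\in\mathcal U_N$, define
$$s_i(b)=\frac{b^{i+1}}{b-1},\qquad A=\sum_{i=0}^Ns_i(b)u_i,\qquad\beta=\frac{\sum_{i=0}^Nu_i}{\sum_{i=0}^Nu_i^p},$$
and
$$G(b,u)=\frac{A-(u_0-1)}{A-\beta(u_0^p-1)}.\tag{3.3}$$
Since $\beta(u_0^p-1)\le\sum u_i$ and $s_i-1\ge s_i/b$, the denominator is at least $A/b$. Thus $G(b,u)\le b$. Put
$$\Gamma(p,\theta)=\sup\{G(b,u):1<b\le1+\theta,\ N\ge0,\ u\in\mathcal U_N\}.\tag{3.4}$$

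**Theorem 3.1.** *Let $p>1$ and $\theta>0$. For every $M$, $\mathbb Q$, $g$ and $\epsilon$,*
$$V_{\rm ic}\le\Gamma(p,\theta)\,V_{\rm all}.$$
*No smaller constant has this property. This remains so if $\mathbb Q$ must have finite support, $\rho_g$ must be a TVaR, and the competing indemnities must be continuous with increasing retention.*

For $N=0$ and $h=1/u_0$, formula (3.3) becomes $(1+(b-1)h)/(1+(b-1)h^p)$, which is increasing in $b$. The terms with $N=0$ in (3.4) therefore have supremum
$$\Gamma_0(p,\theta)=\max_{0\le h\le1}\frac{1+\theta h}{1+\theta h^p}>1.$$
They correspond to two-point benchmarks. The next theorem shows that these are extremal for large loadings, but not for small ones.

**Theorem 3.2.** *Let $p>1$ be fixed.*

*(i) We have $\Gamma_0\le\Gamma\le\Gamma_0\vee\frac43$. In particular,*
$$\Gamma(2,\theta)=\frac{1+\sqrt{1+\theta}}2\qquad\text{for }\theta\ge\frac{16}9.$$

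*(ii) As $\theta\to\infty$,*
$$\Gamma(p,\theta)=\frac{(p-1)^{1-1/p}}p\,\theta^{1-1/p}+O(1).$$

*(iii) As $\theta\to0$,*
$$\Gamma(p,\theta)=1+\theta-(c_p+o(1))\,\theta^{\frac{3p-1}{2p}},\qquad c_p=\frac{2p}{\sqrt{(2p-1)(p-1)^{1-1/p}}}.$$

For example, $\Gamma(2,\theta)=1+\theta-(4/\sqrt3+o(1))\theta^{5/4}$, while $\Gamma_0(2,\theta)=1+\theta/4+O(\theta^2)$. By (iii), for small loadings $V_{\rm all}$ and $V_{\rm ic}$ can lie near opposite ends of the interval in (3.2). The best incentive-compatible contract then saves a vanishing fraction of the loading on full insurance, and an unrestricted contract saves almost all of it.

### 3.3 The benchmarks for which the restriction is costless

Let $\bar x=q(0)$ be the upper end of the support of $\mathbb Q$. We say that $\mathbb Q$ has an *increasing failure rate* (IFR) if $\log S$ is concave on $(-\infty,\bar x)$. Equivalently, $S(x+h)/S(x)$ is decreasing in $x\in(-\infty,\bar x)$ for every $h>0$ (Barlow and Proschan, 1975). Such a distribution can have an atom only at $\bar x$.

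**Theorem 3.3.** *If $p=1$, then $V_{\rm ic}=V_{\rm all}$ for all $\mathbb Q$, $g$, $\theta$ and $\epsilon$. If $p>1$ and $\mathbb Q$ are fixed, the following are equivalent:*

*(a) $\mathbb Q$ is IFR;*

*(b) $V_{\rm ic}=V_{\rm all}$ for all $g$, $\theta$ and $\epsilon$;*

*(c) $V_{\rm ic}=V_{\rm all}$ for $g(t)=t$ and all $\theta$ and $\epsilon$.*

The capped exponential benchmark in Section 4.2 of Boonen and Jiang (2025) is IFR, so no indemnity improves on $V_{\rm ic}$ in their GlueVaR example. A capped Pareto benchmark is not IFR, and neither is any benchmark with $0<\mathbb Q(X=0)<1$. For each of these and each $p>1$, a strict improvement is possible at some loading and radius.

## 4 Extremal examples when $\rho_g^P$ is TVaR

### 4.1 Analytical results

Let $p>1$ and $1<b\le a$. Take $u_0\ge1\ge u_1\ge\dots\ge u_N>0$ and $0<\alpha\le b^{-N}/a$. Set
$$y_i=u_i+\dots+u_N,\qquad y_{N+1}=0,\qquad M=y_0.$$
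Define the benchmark, the distortion and the radius by
$$S(x)=\alpha b^i\ \text{ on }[y_{i+1},y_i),\qquad g(t)=\frac{at}b\wedge1,\qquad\epsilon=\alpha(b-1)\Big(1+\sum_{i=1}^Nb^iu_i^p\Big).$$
The support of $\mathbb Q$ has $N$ short gaps followed by one wide gap. With $\beta$ as in Section 3.2, define a continuous increasing retention by $R(0)=0$ and
$$R(x)=R(y_{i+1})+\beta(x-y_{i+1})^p\quad\text{on }[y_{i+1},y_i].$$

**Proposition 4.1.** *The indemnity $I(x)=x-R(x)$ belongs to $\mathcal I_{\rm all}$, and $V_{\rm ic}\ge G(b,u)\,J(I)$.*

The simplest case is $N=0$ and $b=a$. After rescaling, the loss is $1$ with probability $\alpha$ and $0$ otherwise, the DM is risk neutral, and $\epsilon=\alpha\theta h^p$. Every incentive-compatible contract has risk at least $\alpha(1+\theta h)$. The contract
$$I(x)=x-x^p$$
has risk at most $\alpha(1+\theta h^p)$. It covers the partial losses that the DM fears and pays nothing on the total loss, for which the insurer would charge. An increasing indemnity cannot separate the two.

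The gap does not depend on atoms or on null sets of $\mathbb Q$. Let $\mathbb Q_n\to\mathbb Q$ weakly, where each $\mathbb Q_n$ has a smooth positive density on $[0,M]$. Since $I$ and $g$ are continuous and $\mathcal P$ is compact, $\limsup J_n(I)\le J(I)$. For $P\in\mathcal P_\epsilon$ and $0<\lambda<1$, the mixture $(1-\lambda)P+\lambda\mathbb Q$ eventually lies in the ball around $\mathbb Q_n$. Hence (2.1) gives $\liminf V_{{\rm ic},n}\ge V_{\rm ic}$. So $\Gamma(p,\theta)$ is also sharp among benchmarks with smooth positive densities.

### 4.2 Numerical results

The table evaluates (3.3) for $p=2$, $b=1+\theta$ and the three loadings used by Boonen and Jiang (2025). Values are rounded down. The last column is a lower bound for $\Gamma(2,\theta)$; the vectors $u$ are not claimed to be optimal.

| $\theta$ | $\Gamma_0(2,\theta)$ | $u$ | $G(1+\theta,u)$ |
|---|---|---|---|
| 0.1 | 1.024 | (3.2, 0.5, 0.45, 0.4, 0.3, 0.25, 0.2, 0.1) | 1.036 |
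| 0.5 | 1.112 | (2.7, 0.5, 0.1) | 1.126 |
| 0.9 | 1.189 | (2.6, 0.3) | 1.197 |

### 4.3 Comparison with the $L^p$ distance

If the ball is defined by the $L^p$ distance between distribution functions, then $V_{\rm ic}=V_{\rm all}$ for every benchmark and every $p\ge1$ (Theorem C.1). The reason is that the distorted worst-case survival function is then an $a$-Lipschitz function of $S$, so the density cap in (3.1) holds automatically. The choice between the $L^2$ and the 2-Wasserstein distance therefore decides whether incentive compatibility can cost the DM anything.

## 5 Concluding remarks and future research

For a bounded loss and a ball centered at the pricing distribution, the incentive-compatible optimum can be improved by a factor of up to $\Gamma(p,\theta)$ when $p>1$, and by no more. It cannot be improved for IFR benchmarks, for $p=1$, or for $L^p$ balls.

The contracts of Section 4 never reward the DM for enlarging a loss. They do reward concealing part of it, so they require that the insurer can verify the whole loss. Thus $\Gamma(p,\theta)$ measures the largest possible value of such verification.

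Two questions remain. For moderate loadings we have the variational formula (3.4) but no closed form. It would also be useful to know the sharp ratio within particular families of benchmarks, such as the Pareto and lognormal families.

## References

Arrow, K. J. (1963). Uncertainty and the welfare economics of medical care. *American Economic Review*, 53(5):941–973.

Barlow, R. E. and Proschan, F. (1975). *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston.

Bernard, C., He, X., Yan, J.-A., and Zhou, X. Y. (2015). Optimal insurance design under rank-dependent expected utility. *Mathematical Finance*, 25(1):154–186.

Birghila, C., Boonen, T. J., and Ghossoub, M. (2023). Optimal insurance under maxmin expected utility. *Finance and Stochastics*, 27:467–501.

Birghila, C. and Pflug, G. C. (2019). Optimal XL-insurance under Wasserstein-type ambiguity. *Insurance: Mathematics and Economics*, 88:30–43.

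Boonen, T. J. and Jiang, W. (2024). Robust insurance design with distortion risk measures. *European Journal of Operational Research*, 316(2):694–706.

Boonen, T. J. and Jiang, W. (2025). Distributionally robust insurance under the Wasserstein distance. *Insurance: Mathematics and Economics*, 120:61–78.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences*, 39(1):42–47.

Gollier, C. (2014). Optimal insurance design of ambiguous risks. *Economic Theory*, 57(3):555–576.

Huberman, G., Mayers, D., and Smith Jr, C. W. (1983). Optimal insurance policy indemnity schedules. *Bell Journal of Economics*, 14(2):415–426.

Jiang, W., Zhang, Q., and Zhang, Y. (2026). Distributionally robust insurance under Bregman-Wasserstein divergence. arXiv:2604.27837.

Landsberger, M. and Meilijson, I. (1994). Co-monotone allocations, Bickel–Lehmann dispersion and the Arrow–Pratt measure of risk aversion. *Annals of Operations Research*, 52:97–106.

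Maury, B., Roudneff-Chupin, A., and Santambrogio, F. (2010). A macroscopic crowd motion model of gradient flow type. *Mathematical Models and Methods in Applied Sciences*, 20(10):1787–1821.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

## A Minimax theorem

**Theorem A.1** (Fan, 1953). *Let $\Xi_1$ be a non-empty compact convex subset of a Hausdorff topological vector space, and let $\Xi_2$ be a non-empty convex set. If $\mathcal H:\Xi_1\times\Xi_2\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second, then*
$$\min_{\Xi_1}\sup_{\Xi_2}\mathcal H=\sup_{\Xi_2}\min_{\Xi_1}\mathcal H.$$

## B Proofs of the main results

Let $\xi$ be uniform on $(0,1)$. For a $[0,M]$-valued random variable $Y$ on the same probability space, let $P_Y$ be its law and put $\nu_Y(E)=\mathbb E[g'(\xi)\mathbb 1_{\{Y\in E\}}]$. Since $g'$ is decreasing,
$$\nu_Y(E)\le\int_0^{P_Y(E)}g'(t)\,dt=g(P_Y(E)).\tag{B.1}$$
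Hence $(P_Y,\nu_Y)$ is admissible whenever $\nu_Y\le a\mathbb Q$.

### Proof of Proposition 3.1

Let $(P,\nu)$ be admissible with $P\in\mathcal P_\epsilon$. Let $I\in\mathcal I_{\rm all}$ and $R(x)=x-I(x)$. Then
$$m(\nu)=\int_0^\infty\nu(R>z)\,dz+\int I\,d\nu\le\rho_g^P(R(X))+a\,\mathbb E^{\mathbb Q}[I(X)]\le J(I).\tag{B.2}$$

For the converse, let $\mathcal K$ be the set of $(P,\mu)\in\mathcal P_\epsilon\times\mathcal P$ with $\mu(E)\le g(P(E))$ for all Borel $E$. It is convex because $g$ is concave. To see that it is closed, let $(P_n,\mu_n)\in\mathcal K$ converge weakly to $(P,\mu)$. For a closed set $E$ with open $\eta$-neighborhood $E^\eta$,
$$\mu(E)\le\liminf\mu_n(E^\eta)\le g\big(P(\overline{E^\eta})\big).$$
Letting $\eta\downarrow0$ and using inner regularity gives $(P,\mu)\in\mathcal K$. So $\mathcal K$ is compact.

Given $P$ and $R$, choose $Y\sim P$ jointly with $\xi$ so that $R(Y)$ is a decreasing function of $\xi$. Then $\int R\,d\nu_Y=\rho_g^P(R(X))$. With (B.1), this yields
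$$J(I)=\max_{(P,\mu)\in\mathcal K}\Big\{m(\mu)-\int I\,d(\mu-a\mathbb Q)\Big\}.$$
Restrict to $I(x)=xf(x)$ with $f:[0,M]\to[0,1]$ continuous. Theorem A.1, applied to the negative of the expression in braces, lets us exchange the infimum over $f$ with the maximum. For fixed $\mu$, approximate the indicator of a positive set of $\mu-a\mathbb Q$ by such $f$ in $L^1(\mu+\mathbb Q)$. The infimum is then seen to equal $m(\mu)-m((\mu-a\mathbb Q)_+)=m(\mu\wedge a\mathbb Q)$.

Thus $V_{\rm all}\le m(\mu\wedge a\mathbb Q)$ for some $(P,\mu)\in\mathcal K$, and $(P,\mu\wedge a\mathbb Q)$ is admissible. □

### Two reductions

In the next two lemmas the ambiguity set is $\{P:c(P)\le\epsilon\}$, where $c(P)$ is either $W_p^p(P,\mathbb Q)$ or $\int_0^M|S_P-S|^p\,dx$. Both (2.1) and (B.2) hold in either case. Call a distortion *regular* if it is a polynomial with $0<g'<a$ on $[0,1]$.

**Lemma B.1.** *Fix $\mathbb Q$, $\theta$, $\epsilon$, $C\ge1$ and $I\in\mathcal I_{\rm all}$. If $V_{\rm ic}\le CJ(I)$ for all regular distortions, then the same holds for all distortions.*

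*Proof.* Let $k(t)=g(t)\wedge at$. If $P$ lies in the ball, so does the law with survival function $S_P\vee S$. Moreover,
$$g(S_P)\wedge aS\le k(S_P\vee S)\wedge aS.$$
By (2.1), replacing $g$ with $k$ does not decrease $V_{\rm ic}$. It does not increase $J(I)$, since $k\le g$.

The Bernstein polynomials $k_n$ of $k$ are increasing, concave and $a$-Lipschitz, and they fix $0$ and $1$. Hence $g_n(t)=(1-1/n)k_n(t)+t/n$ is regular and converges uniformly to $k$. Replacing $k$ with $g_n$ changes $J$ by at most $M\|k-g_n\|_\infty$, uniformly over indemnities. □

For $\gamma>0$, define
$$L(\gamma)=\sup_{P\in\mathcal P}\Big\{\int_0^Mg(S_P)\wedge aS\,dx-\frac\gamma pc(P)\Big\}.$$

**Lemma B.2.** *Let $C\ge1$. Suppose that for every $\gamma>0$ some admissible pair satisfies*
$$Cm(\nu)-\frac\gamma pc(P)\ge L(\gamma).$$
*Then $V_{\rm ic}\le CV_{\rm all}$ for every $\epsilon>0$.*

*Proof.* For $r\ge0$, let $v(r)$ be the supremum of $m(\nu)$ over admissible pairs with $c(P)\le r$. The admissible pairs form a convex set and $c$ is convex. So $v$ is concave, increasing and bounded. Let $\lambda\ge0$ be a supergradient of $v$ at $\epsilon$, and let $\lambda'>\lambda$. Every admissible pair satisfies
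$$m(\nu)-\lambda'c(P)\le v(c(P))-\lambda c(P)\le v(\epsilon)-\lambda\epsilon.$$
Taking $\gamma=pC\lambda'$ and using (2.1), we get
$$V_{\rm ic}\le L(\gamma)+C\lambda'\epsilon\le Cv(\epsilon)+C(\lambda'-\lambda)\epsilon.$$
Let $\lambda'\downarrow\lambda$, and note that $v(\epsilon)\le V_{\rm all}$ by (B.2). □

For the rest of this appendix, $c(P)=W_p^p(P,\mathbb Q)$. For regular $g$, put
$$T(t)=g(t)/a,\qquad D(t)=q(T(t))-q(t).$$
The map $T$ is a strictly increasing concave contraction with $T(1)=1/a$ and $t/a\le T(t)<t$ on $(0,1]$. In particular $D\ge0$.

For $x\ge0$, the inequality $q_P(t)\wedge q(T(t))>x$ holds if and only if $g(t)<g(S_P(x))\wedge aS(x)$. Integrating against $g'(t)\,dt\,dx$ gives
$$\int_0^Mg(S_P)\wedge aS\,dx=\int_0^1g'(t)\big[q(t)+(q_P(t)-q(t))\wedge D(t)\big]\,dt.\tag{B.3}$$
Consequently,
$$L(\gamma)\le\int_0^1\max_{0\le z\le D(t)}\Big\{g'(t)(q(t)+z)-\frac\gamma pz^p\Big\}\,dt.\tag{B.4}$$
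For $p>1$ the maximizer is $z=D(t)\wedge h(t)$, where
$$h(t)=(g'(t)/\gamma)^{1/(p-1)}$$
is decreasing and is bounded away from $0$ and $\infty$.

### Proof of Proposition 3.2

By Lemma B.1 we may take $g$ regular. For $P\in\mathcal P_\epsilon$, let $Y=q_P(\xi)\wedge q(T(\xi))$. Since $D\ge0$, we have $|Y-q(\xi)|\le|q_P(\xi)-q(\xi)|$, so $P_Y\in\mathcal P_\epsilon$. Also $\nu_Y((x,M])=g(S_P(x))\wedge aS(x)$ for $x\ge0$.

If $I$ is increasing with $I(0)=0$, it follows that $\int I\,d\nu_Y\le a\mathbb E^{\mathbb Q}[I(X)]$. By (B.1), the computation (B.2) then gives $J(I)\ge m(\nu_Y)=\int g(S_P)\wedge aS\,dx$. Take the supremum over $P$. □

### Proof of Proposition 4.1

We have $I(y_i)=\sum_{l\ge i}u_l(1-\beta u_l^{p-1})$. The factors $1-\beta u_l^{p-1}$ increase with $l$, and the full sum $I(y_0)$ is zero. Hence $I(y_i)\ge0$ for all $i$. Since $I$ is concave between consecutive atoms and $R\ge0$, we get $I\in\mathcal I_{\rm all}$.

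*Lower bound for $V_{\rm ic}$.* The atom at $y_{i+1}$ has mass at least $\alpha b^i(b-1)$. For $i=N$ this follows from $\alpha b^{N+1}\le1$. For each $i=0,\dots,N$, move that amount from $y_{i+1}$ upward by $u_i\wedge1$. The total cost is $\epsilon$.

The resulting law $P$ has $S_P=bS$ on $[0,y_1+1)$ and $S_P=S$ on the rest of $[0,M]$. As $aS\le1$ on $[0,M]$, we have $g(S_P)=(a/b)S_P\le aS$ there. By (2.1),
$$V_{\rm ic}\ge\frac{a\alpha}b\Big(u_0+b-1+\sum_{i=1}^Nb^{i+1}u_i\Big)=\frac{a\alpha(b-1)}b\big(A-(u_0-1)\big).$$

*Upper bound for $J(I)$.* The function $R$ is increasing and $z\mapsto z^p$ is superadditive. Therefore $R(x)-R(y)\le\beta|x-y|^p$ for every atom $y$ of $\mathbb Q$ and every $x\in[0,M]$. It follows that $\mathbb E^P[R]\le\mathbb E^{\mathbb Q}[R]+\beta\epsilon$ on $\mathcal P_\epsilon$.

Now use $g(t)\le at/b$, together with $\mathbb E^{\mathbb Q}[X]=\alpha\sum_{i=0}^Nb^iu_i$ and $\mathbb E^{\mathbb Q}[R]=\alpha\beta\sum_{i=0}^Nb^iu_i^p$. This gives
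$$J(I)\le\frac ab\Big(b\,\mathbb E^{\mathbb Q}[X]-(b-1)\mathbb E^{\mathbb Q}[R]+\beta\epsilon\Big)=\frac{a\alpha(b-1)}b\big(A-\beta(u_0^p-1)\big).$$
The ratio of the two bounds is $G(b,u)$. □

### Proof of Theorem 3.1

We begin with sharpness. Since $\Gamma>1$, only pairs with $G(b,u)>1$ matter in (3.4). By continuity we may assume that all $u_i>0$. Sorting $u_1,\dots,u_N$ in decreasing order leaves $\beta$ unchanged and does not increase $A$. When $G>1$, it therefore does not decrease $G$. Proposition 4.1 now gives the lower bound, with all the stated restrictions.

The upper bound is the case $C=\Gamma(p,\theta)$ of the following lemma.

**Lemma B.3.** *Let $p>1$ and $C>1$. For $b\in(1,a]$, let $N(b)$ be the number of $i\ge1$ with $(C-1)s_i(b)<C$. Suppose that $G(b,u)\le C$ for all $b\in(1,a]$ and $u\in\mathcal U_{N(b)}$. Then $V_{\rm ic}\le CV_{\rm all}$ for all $M$, $\mathbb Q$, $g$ and $\epsilon$.*

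*Proof.* By Lemma B.1 we may take $g$ regular. Fix $\gamma>0$. We construct the pair required by Lemma B.2. For $v\ge0$, let
$$\psi(v)=Cv-\frac{v^p}p,\qquad\chi(v)=\Big(\frac{v^p-1}p-(v-1)\Big)\mathbb 1_{\{v>1\}}.$$
For $s,w\ge0$, let
$$\ell(s,w)=\min_{0\le v\le1}\{(C-1)sv-w\psi(v)\}.$$
The function $\ell$ is continuous, non-positive, increasing in $s$ and positively homogeneous in $(s,w)$. It vanishes when $(C-1)s\ge Cw$.

**Step 1. One wide gap.** We claim that for all $b\in(1,a]$ and $v\ge1$ there is $e\in[0,1]$ with
$$(C-1)s_0(b)v-\chi(v)-e\psi(v)+\sum_{i\ge1}\ell(s_i(b),e)\ge0.\tag{B.5}$$
Only the terms with $i\le N=N(b)$ can be non-zero. With $u_0=v$, the left side is therefore the minimum over $(u_1,\dots,u_N)\in[0,1]^N$ of
$$(C-1)A-\chi(u_0)-e\sum_{i=0}^N\psi(u_i).$$
This expression is convex in $(u_1,\dots,u_N)$ and affine in $e$. By Theorem A.1 and compactness, it suffices to make it non-negative for each $u$ separately. The choice $e=(u_0^p-1)/\sum_{i=0}^Nu_i^p\in[0,1]$ turns it into
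$$C\big(A-\beta(u_0^p-1)\big)-\big(A-(u_0-1)\big),$$
which is non-negative by hypothesis. This proves the claim.

Let $e^*(b,v)$ be the least $e\in[0,1]$ satisfying (B.5). The sum in (B.5) is locally finite, so the left side is continuous. Hence $e^*$ is lower semicontinuous, and in particular Borel.

**Step 2. A family of admissible pairs.** Let $e:(0,1]\to[0,1]$ be Borel. Given $\xi=t$, let $Y=q(t)$ with probability $e(t)$, and $Y=q(T(t))$ otherwise. Then $\nu_Y$ is the image under $q$ of the measure on $(0,1]$ with density
$$g'(s)e(s)+a\big(1-e(T^{-1}(s))\big)\mathbb 1_{\{s\le1/a\}}.$$
Since $q$ maps Lebesgue measure to $\mathbb Q$, the pair $(P_Y,\nu_Y)$ is admissible if this density is at most $a$. That is the case if
$$T'(T(t))\,e(T(t))\le e(t)\quad\text{for all }t\in(0,1].\tag{B.6}$$
Furthermore,
$$m(\nu_Y)=\int_0^1g'\,(q\circ T-eD)\,dt,\qquad c(P_Y)\le\int_0^1(1-e)D^p\,dt.$$

Put $d=D/h$, so that $\gamma D^p=g'hd^p$. The integrand in (B.4) equals $g'\,[q\circ T-hd^p/p+h\chi(d)]$. Subtracting, we obtain
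$$Cm(\nu_Y)-\frac\gamma pc(P_Y)-L(\gamma)\ge\Delta:=\int_0^1g'\,\big[(C-1)\,q\circ T-h\chi(d)-eh\psi(d)\big]\,dt.$$
It remains to find $e$ satisfying (B.6) with $\Delta\ge0$.

**Step 3. Decomposition into orbits.** The intervals $T^j((1/a,1])$, $j\ge0$, partition $(0,1]$. For $t\in(1/a,1]$, write $t_j=T^j(t)$, and let $h_j,d_j,e_j$ be the values of $h,d,e$ at $t_j$. Define
$$n_j=a\,(T^{j+1})'(t),\qquad\sigma_j=\sum_{i\ge j}n_i,\qquad w_j=n_je_j.$$
The sequence $h_j$ is increasing. Since $n_{j+1}/n_j=T'(t_{j+1})\le T'(0)<1$, the sequence $n_j$ decreases geometrically, and all series below converge absolutely. Condition (B.6) says exactly that $w_j$ is decreasing in $j$ on every orbit.

Change variables on each interval, using $g'(t_j)(T^j)'(t)=n_j$. Since $q(t_{j+1})\ge\sum_{i\le j}h_id_i$, we obtain
$$\Delta\ge\int_{1/a}^1\sum_{j\ge0}h_jH_j(d_j,w_j)\,dt,\qquad H_j(v,w)=(C-1)\sigma_jv-n_j\chi(v)-w\psi(v).\tag{B.7}$$

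We next compare the weights with a geometric sequence. Let $b_j=\sigma_j/\sigma_{j+1}>1$. Then
$$s_0(b_j)=\frac{\sigma_j}{n_j}=\sum_{i\ge0}(T^i)'(t_{j+1}).$$
Each iterate $T^i$ is concave. Hence the right side is increasing in $j$, so $b_j$ is decreasing in $j$. Concavity also gives
$$s_0(b_j)\ge\sum_{i\ge0}\frac{t_{j+i}-t_{j+i+1}}{t_j-t_{j+1}}=\frac{t_j}{t_j-t_{j+1}}\ge\frac a{a-1},$$
because $t_{j+1}\ge t_j/a$. Therefore
$$1<b_j\le a,\qquad\sigma_{j-i}\ge b_j^i\sigma_j=n_js_i(b_j)\quad(0\le i\le j).\tag{B.8}$$
Multiplying (B.5) by $n_j$ shows that, for $v\ge1$ and $w=n_je^*(b_j,v)$,
$$H_j(v,w)\ge-\sum_{i\ge1}\ell(n_js_i(b_j),w)\ge0.\tag{B.9}$$

**Step 4. The choice of $e$.** Set $w_j^0=n_je^*(b_j,d_j)$ if $d_j>1$, and $w_j^0=0$ otherwise. Define
$$w_j=\max_{i\ge j}w_i^0.$$
The maximum exists because $0\le w_i^0\le n_i\to0$. The sequence $w_j$ is decreasing and satisfies $0\le w_j\le n_j$. So $e(t_j)=w_j/n_j$ defines a Borel function satisfying (B.6).

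We claim that
$$H_j(d_j,w_j)\ge\ell(\sigma_j,w_j)\quad\text{for all }j.\tag{B.10}$$
Let $\bar v=(pC)^{1/(p-1)}>1$ be the positive zero of $\psi$. There are three cases.

- If $d_j\le1$, then (B.10) follows from the definition of $\ell$.
- If $d_j\ge\bar v$, then $\psi(d_j)\le0$. Hence $H_j(d_j,w_j)\ge H_j(d_j,w_j^0)\ge0$ by (B.9).
- Suppose $1<d_j<\bar v$. Since $w_j\le n_j$, the function $H_j(\cdot,w_j)$ is concave on $[1,\bar v]$. Its value at $1$ is at least $\ell(\sigma_j,w_j)$. Its value at $\bar v$ does not depend on $w_j$, and is non-negative by (B.9).

As $\ell\le0$, this proves (B.10).

Call $r$ a *record* if $w_r=w_r^0$. There are infinitely many records, and $w_j=w_{j+1}$ whenever $j$ is not one. The indices thus split into finite blocks, each ending at its only record $r$, on which $w_j=w_r$.

If $d_r\le1$, then $w_r=0$. The block is then $\{r\}$, and $H_r(d_r,0)\ge0$.

If $d_r>1$, consider an index $j=r-i$ in the block with $i\ge1$. By (B.8), (B.10), $h_j\le h_r$ and $\ell\le0$,
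$$h_jH_j(d_j,w_j)\ge h_r\,\ell(n_rs_i(b_r),w_r).$$
The sum over the block is therefore at least
$$h_r\Big[H_r(d_r,w_r)+\sum_{i\ge1}\ell(n_rs_i(b_r),w_r)\Big],$$
which is non-negative by (B.9).

Every block thus contributes a non-negative amount to (B.7). Hence $\Delta\ge0$, and Lemma B.2 completes the proof. □

### Proof of Theorem 3.2

**(i)** The inequality $\Gamma_0\le\Gamma$ is immediate. Let $C=\Gamma_0\vee\frac43$. For $i\ge1$ we have $s_i(b)\ge b^2/(b-1)\ge4$, so $(C-1)s_i(b)\ge C$. Thus $N(b)=0$, and the hypothesis of Lemma B.3 holds by the definition of $\Gamma_0$. The sharpness part of Theorem 3.1 then gives $\Gamma\le C$.

For $p=2$, the maximum defining $\Gamma_0$ is attained at $h=1/(1+\sqrt{1+\theta})$ and equals $(1+\sqrt{1+\theta})/2$. This is at least $4/3$ exactly when $\theta\ge16/9$.

**(ii)** With $h=z\theta^{-1/p}$,
$$\frac{1+\theta h}{1+\theta h^p}=\theta^{1-1/p}\frac z{1+z^p}+\frac1{1+z^p}.$$
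The maximum of $z/(1+z^p)$ is $(p-1)^{1-1/p}/p$. It is attained at $z^p=1/(p-1)$, which is feasible for large $\theta$. This proves the expansion for $\Gamma_0$, and $\Gamma=\Gamma_0$ for large $\theta$ by (i).

**(iii)** Write $\delta=b-1$ and $p'=p/(p-1)$. For $u\in\mathcal U_N$, put
$$B=\sum_{i\ge0}b^iu_i,\qquad W=\sum_{i\ge1}u_i,\qquad U=u_0+W,\qquad\Pi=\sum_{i\ge1}u_i^p,\qquad e=\frac{u_0^p-1}{u_0^p+\Pi}.$$
Then $\delta A=bB$ and $\beta(u_0^p-1)=eU$, so
$$b-G(b,u)=\delta\,\frac{b(B-eU)+u_0-1}{bB-\delta eU}.$$
The denominator lies in $[B,bB]$. Hence $\delta Z/b\le b-G(b,u)\le b\delta Z$, where
$$Z=\frac{B-U}B+(1-e)\frac UB+\frac{u_0-1}B.$$
It suffices to prove that
$$\inf_{N,u}Z=(c_p+o(1))\,\delta^{1/(2p')}\qquad(\delta\to0).\tag{B.11}$$
Indeed, (B.11) gives $\sup_{N,u}G(1+\delta,u)=1+\delta-(c_p+o(1))\delta^{1+1/(2p')}$. For each constant $\kappa$, the function $\delta-\kappa\delta^{1+1/(2p')}$ is increasing near zero. So the supremum over $\delta\le\theta$ has the asserted expansion.

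*Lower bound in (B.11).* It is enough to consider sequences along which $\delta\to0$ and $Z\to0$. The three terms of $Z$ are non-negative, so $U/B\to1$, $e\to1$ and $(u_0-1)/B\to0$. Since $1-e=(1+\Pi)/(u_0^p+\Pi)$, we get $u_0\to\infty$ and $\Pi/u_0^p\to0$. It follows that $W/B\to1$.

Put $x_i=u_i/W$ for $i\ge1$, and $\lambda=u_0/W$. Using $b^i-1\ge\delta i$, we find
$$Z\ge(1-o(1))\tilde Z,\qquad\tilde Z=\delta\sum_{i\ge1}ix_i+\sum_{i\ge1}(x_i/\lambda)^p+\lambda.$$
Define $\tau>0$ by
$$(p-1)(\lambda\tau/p)^{p'}=\delta.\tag{B.12}$$
Young's inequality gives $zy-y^p\le(p-1)(z_+/p)^{p'}$ for $y\ge0$. Apply it with $y=x_i/\lambda$ and $z=\lambda(\tau-\delta i)$, and sum over $i\ge1$. Since $\sum x_i=1$,
$$\tau-(\tilde Z-\lambda)\le(p-1)(\lambda/p)^{p'}\int_0^\infty(\tau-\delta x)_+^{p'}\,dx=\frac\tau{p'+1}.$$
Therefore
$$\tilde Z\ge\lambda+\frac{p'\tau}{p'+1}\ge2\Big(\frac{p'\lambda\tau}{p'+1}\Big)^{1/2}=c_p\,\delta^{1/(2p')}.$$

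*Upper bound in (B.11).* Let $\lambda=\frac12c_p\delta^{1/(2p')}$ and $\tau=\lambda(p'+1)/p'$. These satisfy (B.12), which can be rewritten as $(\lambda\tau)^p=(p-1)(p')^p\delta^{p-1}$. Choose
$$N=\lceil\tau/\delta\rceil,\qquad u_i=(1-i/N)^{1/(p-1)}\quad(1\le i\le N),\qquad u_0=\lambda W.$$
Then $N\to\infty$ and $N\delta\to0$. Riemann sums give
$$W\sim\frac N{p'},\qquad\Pi\sim\frac N{p'+1},\qquad B-U\sim\delta\sum_iiu_i\sim\frac{\delta N^2}{p'(p'+1)}.$$
In particular $u_0$ is of order $\delta^{-1/p}$, so $u\in\mathcal U_N$ for small $\delta$. Finally,
$$Z\le\frac{B-U}W+\frac{1+\Pi}{u_0^p}+\frac{u_0}W=(1+o(1))\Big(\frac\lambda{p'}+\frac\lambda p+\lambda\Big)=(2+o(1))\lambda.$$
This proves (B.11). □

### Proof of Theorem 3.3

For the two sufficiency statements we may take $g$ regular, by Lemma B.1. Fix $\gamma>0$. Suppose that $s:(0,1)\to[0,1]$ has the following two properties:

1. $s-T$ is increasing.
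2. For each $t$, the value $z=q(s(t))-q(t)$ attains the maximum in (B.4).

Let $Y=q(s(\xi))$. By the first property, the preimage under $s$ of an interval of length $l$ is an interval on which $T$ varies by at most $l$. The image of $g'(t)\,dt=a\,dT(t)$ under $s$ is thus at most $a$ times Lebesgue measure. So $\nu_Y\le a\mathbb Q$, and $(P_Y,\nu_Y)$ is admissible.

By the second property, $m(\nu_Y)-\frac\gamma pc(P_Y)\ge L(\gamma)$. If such an $s$ exists for every $\gamma$, Lemma B.2 with $C=1$ gives $V_{\rm ic}=V_{\rm all}$.

**The case $p=1$.** Take $s(t)=T(t)$ where $g'(t)>\gamma$, and $s(t)=t$ elsewhere. The second property is clear. The first holds because $g'$ is decreasing and $t-T(t)$ is non-negative and increasing.

**(a) implies (b).** Put $r(t)=S(q(t)+h(t))$ and $s=T\vee r$. By log-concavity, $S$ is continuous on $(-\infty,\bar x)$, and it is strictly decreasing on the part of this interval where $S<1$. Hence $q(r(t))=(q(t)+h(t))\wedge\bar x$. It follows that
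$$q(s(t))=q(T(t))\wedge(q(t)+h(t)),$$
which is the second property.

On the initial interval where $q(t)=\bar x$, we have $r(t)=0$. Elsewhere $S(q(t))=t$, so
$$\frac{r(t)}t=\frac{S(q(t)+h(t))}{S(q(t))}.$$
This ratio is increasing in $t$, because $q$ and $h$ are decreasing and $\mathbb Q$ is IFR. By concavity, $t/T(t)$ is increasing too. Thus $r/T$ is increasing, and so is $s-T=T\,(r/T-1)_+$.

**(b) implies (c).** This is immediate.

**(c) implies (a).** A point mass is IFR, so let $\mathbb Q$ be non-degenerate. Take $g(t)=t$, and fix arbitrary numbers $a>1$ and $h>0$. Put
$$z^*=D\wedge h,\qquad\epsilon=\int_0^1(z^*)^p\,dt.$$
Then $\epsilon>0$, since $\int_0^1D\,dt=\int_0^M(aS\wedge1-S)\,dx>0$.

Let $P^*\in\mathcal P_\epsilon$ be the law of $q(\xi)+z^*(\xi)$. Its survival function is $S(x-h)\wedge aS(x)$, and $V_{\rm ic}\ge m(P^*)$ by (2.1). By (c) and Proposition 3.1, there is an admissible pair $(P,\nu)$ with $P\in\mathcal P_\epsilon$ and $m(\nu)\ge m(P^*)$.

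Let $z=q_P-q$. Since $m(\nu)\le\int S_P\wedge aS\,dx$, equation (B.3) and the constraint on $P$ give
$$\int_0^1z\wedge D\,dt\ge\int_0^1z^*\,dt,\qquad\int_0^1|z|^p\,dt\le\int_0^1(z^*)^p\,dt.$$
For each $t$, the strictly concave function $y\mapsto y\wedge D(t)-|y|^p/(ph^{p-1})$ has the unique maximizer $z^*(t)$. Hence $z=z^*$ almost everywhere, and $P=P^*$.

Now $\nu\le P^*$ and $m(\nu)\ge m(P^*)$. So $P^*=\nu\le a\mathbb Q$ on $(0,M]$. Consequently
$$aS(x)-S_{P^*}(x)=\big(aS(x)-S(x-h)\big)_+$$
is decreasing on $[0,\infty)$.

Let $f(x)=S(x)/S(x-h)$ for $x<\bar x+h$. We have shown that, for $0\le x<x'<\bar x+h$, the inequality $f(x)\le1/a$ implies $f(x')\le1/a$. This holds for every $a>1$. Also $f\le1$, with equality for $x<0$. Thus $f$ is decreasing. Since $h>0$ was arbitrary, $\mathbb Q$ is IFR. □

## C Results under the $L^p$ distance

**Theorem C.1.** *Let $p\ge1$, and replace $\mathcal P_\epsilon$ by*
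$$\Big\{P\in\mathcal P:\int_0^M|S_P-S|^p\,dx\le\epsilon\Big\}.$$
*Then $V_{\rm ic}=V_{\rm all}$ for all $\mathbb Q$, $g$, $\theta$ and $\epsilon$.*

*Proof.* For $p=1$ this set is the 1-Wasserstein ball, so Theorem 3.3 applies. Let $p>1$. By Lemma B.1 we may take $g$ regular. Fix $\gamma>0$, and extend $g$ concavely by $g=1$ on $[1,\infty)$.

For $v\in[0,1]$, let $\phi(v)\in[v,1]$ be the unique maximizer of $g(t)-\gamma|t-v|^p/p$ over $t\ge0$. This objective has increasing differences in $(t,v)$, so $\phi$ is increasing. Written in terms of $z=t-v\ge0$, it has decreasing differences in $(z,v)$, so $\phi(v)-v$ is decreasing. Thus $\phi$ is 1-Lipschitz.

Since $g^{-1}(av\wedge1)\ge v$, the function $t\mapsto g(t)\wedge av-\gamma|t-v|^p/p$ is maximized on $[0,1]$ at
$$\omega(v)=\phi(v)\wedge g^{-1}(av\wedge1).$$
The function $\omega$ is continuous and increasing, with $\omega(0)=0$ and $\omega(1)=1$. Hence $\omega\circ S$ is the survival function of some $P\in\mathcal P$, and this $P$ attains $L(\gamma)$.

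Let $Y=q_P(\xi)$. The measure $\nu_Y$ has survival function $\Phi\circ S$ on $\mathbb R$, where
$$\Phi(v)=g(\omega(v))=g(\phi(v))\wedge av.$$
Since $\Phi$ is $a$-Lipschitz, $\nu_Y\le a\mathbb Q$. So $(P,\nu_Y)$ is admissible, and $m(\nu_Y)-\frac\gamma pc(P)=L(\gamma)$. Lemma B.2 with $C=1$ completes the proof. □
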